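\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hS}{\hat{\mathrm{Std}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bY}{\boldsymbol{Y}}

\title{Unimodality of the Studentized Residual for Strongly Log-Concave
Disturbances: A Sharp Large-Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
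Priore and Oishi certify chance constraints from sample statistics under
the hypothesis that the studentized residual of the sample is unimodal.
They verify the hypothesis for Gaussian disturbances and $N_s\ge4$ samples.
We ask which other disturbances satisfy it. For a density $e^{-V}$ with
variance $\sigma^2$ and $V''\ge1/(\kappa\sigma^2)$, we prove that the
residual is unimodal when $N_s\ge\max\{N_0,3\kappa+1\}$, where $N_0$ is an
absolute constant that we do not compute. A truncated Gaussian in the same
class violates the hypothesis when $N_0\le N_s\le3\kappa+1/2$. For log-concave
densities with real analytic $V$, we decide whether the residual is unimodal
in large samples, apart from one boundary case. The parameter $\kappa$ does
not grow under linear dynamics. Hence the sample based safety bound, with
risk allocated before sampling, extends to strongly log-concave disturbances.
\end{abstract}

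\section{Introduction}

Disturbances in safety critical systems are often known only through
recorded data, and they are seldom exactly Gaussian. A thrust error or a
wind load, for instance, may be bell shaped but confined to a bounded range.
A simple way to use such data is to tighten each constraint by a multiple of
its sample standard deviation. The resulting guarantee depends on the law of
a studentized statistic, which need not share the shape of the disturbance.

Concentration inequalities with estimated moments go back to Saw, Yang and
Mo \cite{saw}. Stellato, Van Parys and Goulart \cite{stellato} gave a
multivariate version and suggested exploiting unimodality. With known
moments, sharp bounds are available for unimodal laws \cite{mercadier,ion}
and for log-concave laws \cite{grechuk}. Priore and Oishi derived a one-sided
sample bound for control \cite{po2}, and improved it by the factor $4/9$ when
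the studentized residual is unimodal \cite{po}. They checked that hypothesis
with the explicit residual density of a Gaussian sample, which is due to
Thompson \cite{thompson}. We know of no other parent distribution for which
it has been established.

The usual preservation theorems do not apply. Log-concavity survives
convolution and marginalization \cite{ibragimov,prekopa,bl}, but
studentization divides by a random scale. Heavy tails are known to make
the related $t$-ratio multimodal \cite{logan,fiorio}. For the residual,
light tails are no protection either: we will see that the uniform
distribution violates the hypothesis at every sample size.

The main contribution of this paper is a \emph{threshold for unimodality
that is uniform over all strongly log-concave parents}. If the curvature of
the negative log-density is at least $1/\kappa$ times the inverse variance,
then $N_s\ge3\kappa+1$ suffices and $N_s\le3\kappa+1/2$ does not, provided
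$N_s$ exceeds an absolute constant. No symmetry or smoothness is assumed,
and the support may be bounded. The Gaussian has $\kappa=1$, for which
$3\kappa+1$ is the number $4$ found in \cite{po}. We also treat analytic
log-concave parents whose curvature may vanish, and give necessary conditions
for arbitrary atomless parents. The main limitation is that the absolute
constant is not explicit, so the theorem does not by itself certify a given
numerical sample size.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:methods}
presents the theorems and their consequence for chance constraints.
Section~\ref{sec:results} applies them to two families of disturbances, and
Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminary and Problem Setup}\label{sec:prelim}

Random variables are written in bold. For independent samples
$\x^{[1]},\dots,\x^{[N_s]}$ of an atomless scalar $\x$, with $N_s\ge2$, put
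\[
\hE[\x]=\frac1{N_s}\sum_i\x^{[i]},\qquad
\hS(\x)^2=\frac1{N_s}\sum_i\big(\x^{[i]}-\hE[\x]\big)^2,\qquad
\z_{N_s}=\frac{\x^{[N_s]}-\hE[\x]}{\hS(\x)} .
\]
We call $\z_{N_s}$ the \emph{studentized residual}, and the law of $\x$ its
\emph{parent}. A law is \emph{unimodal} if its distribution function is
convex to the left of some point and concave to the right of it. Weak limits
of unimodal laws are unimodal \cite[Ch.~1]{djd}. We use Pr\'ekopa's theorem
\cite{prekopa}, which says that integrating a log-concave function over some
of its variables leaves a log-concave function of the others.

\subsection{Problem Formulation}

As in \cite{po}, consider the system
$\x(k+1)=A\x(k)+Bu(k)+\boldsymbol{w}(k)$ over $N$ steps, with known initial
state and an open loop input. Stacking the inputs in $U$ and the disturbances
in $\W$ gives
\[
\x(k)=A^kx(0)+\mathcal C(k)U+\mathcal D(k)\W,\qquad
\mathcal D(k)=[\,A^{k-1}\ \cdots\ A\ \ I\ \ 0\,].
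\]
The target at time $k$ is the polytope
$\mathcal T(k)=\{x:G_{ik}x\le h_{ik}\text{ for all }i\}$, with nonzero rows
$G_{ik}$. The trajectory should meet all targets with probability at least
$1-\alpha$, where $\alpha<1/6$.

The reformulation in \cite{po} rests on the following bound
\cite[Thm.~1]{po}. If $\z_{N_s+1}$ is unimodal and $\x$ is independent of
the $N_s$ samples, then
\begin{equation}\label{eq:po}
\P\big(\x-\hE[\x]\ge\lambda\hS(\x)\big)\le\psi(\lambda):=
\frac{4(\sqrt{N_s+1}+\lambda)^2}{9\big(\lambda^2N_s+(\sqrt{N_s+1}+\lambda)^2\big)}
\end{equation}
for every $\lambda>0$ with $\psi(\lambda)<1/6$. We state the hypothesis at
size $N_s+1$ because the proof in \cite{po} applies it to the sample enlarged
by the new observation.

\begin{defn}[Strong log-concavity]
Let $\kappa\ge1$. A random vector with nonsingular covariance $\Sigma$ is in
$\mathcal L(\kappa)$ if it has a density $e^{-V}$, with $V$ allowed to be
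$+\infty$, such that $V(w)-w^\top\Sigma^{-1}w/(2\kappa)$ is convex.
\end{defn}

For a scalar with variance $\sigma^2$, this says $V''\ge1/(\kappa\sigma^2)$.
The class is invariant under invertible affine maps. Nondegenerate Gaussians
are in $\mathcal L(1)$, and such a Gaussian conditioned on a convex body is in
$\mathcal L(\kappa)$ for some finite $\kappa$. See \cite{sw} for a survey.

\begin{assm}\label{as:class}
The disturbance $\W$ is in $\mathcal L(\kappa)$. Its law is otherwise unknown.
\end{assm}
\begin{assm}\label{as:data}
The data are $N_s$ independent copies of $\W$, independent of the
disturbance that acts on the system.
\end{assm}

If the $\boldsymbol w(k)$ are independent and each is in $\mathcal L(\kappa)$,
then Assumption~\ref{as:class} holds with the same $\kappa$ for every horizon.

\begin{prob}\label{prob}
Determine for which parents and sample sizes the studentized residual is
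unimodal. In particular, find how the required sample size depends on $\kappa$.
\end{prob}

A limit theorem alone cannot solve Problem~\ref{prob}. The residual converges
in law to the standardized parent, but a sequence of bimodal laws can have a
unimodal limit.

\section{Methods}\label{sec:methods}

We express the density of the residual through a leave-one-out statistic,
and then show that all its critical points are strict local maxima.

\subsection{Establishing Unimodality of the Studentized Residual}

The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $N_0$ such that the following hold for all
$\kappa\ge1$ and $N_s\ge N_0$.
\begin{enumerate}
\item[(a)] If $N_s\ge3\kappa+1$, then $\z_{N_s}$ is unimodal for every scalar
parent in $\mathcal L(\kappa)$.
\item[(b)] If $N_s\le3\kappa+1/2$, then $\z_{N_s}$ is not unimodal for a
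symmetrically truncated Gaussian parent in $\mathcal L(\kappa)$.
\end{enumerate}
\end{thm}

When $3\kappa$ is an integer and $N_s\ge N_0$, the condition
$N_s\ge3\kappa+1$ is therefore necessary and sufficient for unimodality
throughout $\mathcal L(\kappa)$. For a fixed parent, the curvature may be
allowed to vanish. The next theorem is proved in Appendix~\ref{app:analytic}.

\begin{thm}\label{thm:analytic}
Let the parent have density $e^{-V}$, with $V$ convex and real analytic on
$\R$. Let $x_0$ be its mode and $\sigma^2$ its variance. Then $\z_{N_s}$ is
unimodal for all sufficiently large $N_s$, unless
\begin{equation}\label{eq:flat}
x_0=\E[\x],\qquad V''(x_0)=0,\qquad \sigma^4V^{(4)}(x_0)\le6 .
\end{equation}
If \eqref{eq:flat} holds with strict inequality, then $\z_{N_s}$ fails to be
unimodal for all sufficiently large $N_s$.
\end{thm}

Both proofs start from a change of variables. Put $r=N_s-1\ge2$, and let
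$\bM$ and $\bS$ be the sample mean and sample standard deviation (with
divisor $r$) of the first $r$ samples. Let $\bT=(\x^{[N_s]}-\bM)/\bS$.

\begin{lem}\label{lem:change}
We have $\z_{N_s}=z(\bT)$, where $z(t)=t\sqrt{r/(r+1+t^2)}$. If the parent has
density $f$, then the density of $\z_{N_s}$ at $z(t)$ is a constant multiple of
\begin{equation}\label{eq:pq}
q(t)=(r+1+t^2)^{3/2}p(t),\qquad p(t)=\E\big[\bS f(\bM+t\bS)\big].
\end{equation}
\end{lem}
\begin{proof}
The updating formulas for the mean and variance give
\[
\x^{[N_s]}-\hE[\x]=\frac{r\,\bS\bT}{r+1},\qquad
\hS(\x)^2=\frac{r\,\bS^2(r+1+\bT^2)}{(r+1)^2}.
\]
Conditioning on $(\bM,\bS)$ shows that $\bT$ has density $p$. Finally,
$z'(t)=\sqrt r\,(r+1)(r+1+t^2)^{-3/2}>0$.
\end{proof}

Where $p$ is positive and twice differentiable, we obtain
\begin{equation}\label{eq:logq}
(\log q)'=\frac{p'}p+\frac{3t}{r+1+t^2},\qquad
(\log q)''\le(\log p)''+\frac3{r+1},
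\end{equation}
with equality at $t=0$. This explains the leading term $3\kappa$.
Studentization adds convexity $3/N_s$ to the log-density, and the parent
supplies concavity of about $1/\kappa$. The proof has to make this comparison
with error $o(N_s^{-2})$, uniformly over parents that may have corners and
jumps. It also has to exclude further modes in the tails, where $p$ can be
exponentially small.

\subsection{Necessary Conditions for Arbitrary Parents}

No parent needs fewer samples than the Gaussian, and very heavy tails are
excluded at every sample size. Part (a) below applies a classical type of
variance bound for unimodal laws on an interval; see \cite{jacobson}.

\begin{thm}\label{thm:nec}
Suppose that the parent is atomless and $\z_{N_s}$ is unimodal.
\begin{enumerate}
\item[(a)] Then $N_s\ge4$. If $N_s=4$, then $\z_4$ is uniform on
$[-\sqrt3,\sqrt3]$, as it is for a Gaussian parent.
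\item[(b)] The parent satisfies $\P(|\x|>x)=O(x^{-2})$ as $x\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
By exchangeability, $\z_{N_s}$ has mean $0$ and variance $1$. It lies in
$[-\sqrt r,\sqrt r]$, by Lemma~\ref{lem:change} or because $\z_2=\pm1$. Let
$z_0$ be a mode. By Khinchine's representation \cite[Ch.~1]{djd}, the law is
a mixture of uniform laws on the segments from $z_0$ to a random point
$\boldsymbol\zeta\in[-\sqrt r,\sqrt r]$. The mean gives
$\E[\boldsymbol\zeta]=-z_0$, and then the variance gives
\[
1=\tfrac13\E[z_0^2+z_0\boldsymbol\zeta+\boldsymbol\zeta^2]
=\tfrac13\E[\boldsymbol\zeta^2]\le r/3 .
\]
If $r=3$, then $\boldsymbol\zeta=\pm\sqrt3$ with probabilities
$(\sqrt3\mp z_0)/(2\sqrt3)$, and the mixture is uniform. This proves (a).

Since $z_0^2\le\E[\boldsymbol\zeta^2]=3$, the mode is interior when $r>3$. In
all cases, then, the density is bounded near $\pm\sqrt r$. As
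$\sqrt r-z(t)=O(t^{-2})$, we get $\P(|\bT|>t)=O(t^{-2})$. Choose $L$ with
$\P(|\bM|\le L,\bS\le L)\ge1/2$. By independence,
$\P(|\x|>L+Lt)\le2\P(|\bT|>t)$, which proves (b).
\end{proof}

\subsection{Polytopic Target Set Constraint}

To pass from the disturbance to a constraint, we use a standard consequence
of Pr\'ekopa's theorem \cite{bl,sw}.

\begin{lem}\label{lem:linear}
If $\W\in\mathcal L(\kappa)$ and $a\ne0$, then $a^\top\W\in\mathcal L(\kappa)$.
\end{lem}
\begin{proof}
By affine invariance, we may take $\Sigma=I$ and $a^\top w=w_1$. The function
$\exp(-V(w)+w_1^2/(2\kappa))$ is log-concave. Integrate out all coordinates
except $w_1$.
\end{proof}

\begin{cor}\label{cor:control}
Let Assumptions~\ref{as:class} and \ref{as:data} hold, with
$N_s\ge\max\{N_0,3\kappa\}$. Before sampling, fix $\lambda_{ik}>0$ with
$\sum_{i,k}\psi(\lambda_{ik})\le\alpha$. Let $U$ be any measurable function
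of the data, and let $\mathcal F$ be the event that
\[
\hE[G_{ik}\x(k)]+\lambda_{ik}\hS(G_{ik}\x(k))\le h_{ik}\quad\text{for all }i,k .
\]
Then $\P\big(\mathcal F\text{ holds and }\x(k)\notin\mathcal T(k)
\text{ for some }k\big)\le\alpha$.
\end{cor}
\begin{proof}
The row $G_{ik}\mathcal D(k)$ is nonzero, so
$\boldsymbol\xi_{ik}=G_{ik}\mathcal D(k)\W$ is in $\mathcal L(\kappa)$ by
Lemma~\ref{lem:linear}. Theorem~\ref{thm:main}(a) at size $N_s+1$ shows that
\eqref{eq:po} applies to it. On $\mathcal F$, a violation of face $(i,k)$
implies $\boldsymbol\xi_{ik}-\hE[\boldsymbol\xi_{ik}]\ge
\lambda_{ik}\hS(\boldsymbol\xi_{ik})$. This event does not involve $U$, and
Boole's inequality completes the proof.
\end{proof}

The probability is taken over the data and the new disturbance together.
In \cite{po} the $\lambda_{ik}$ are optimized along with $U$. Since
\eqref{eq:po} concerns a fixed $\lambda$, we make no claim for multipliers
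that depend on the same data.

\section{Results}\label{sec:results}

We apply the theorems to two families that connect the Gaussian to the
uniform distribution.

\subsection{Truncated Gaussian Disturbances}

A standard Gaussian conditioned on $[-L,L]$ is in $\mathcal L(\kappa)$ with
\[
\frac1\kappa=1-\frac{2L\phi(L)}{2\Phi(L)-1},
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution
function. For $L=3,2,1$ this gives $\kappa\approx1.03,\ 1.29,\ 3.43$. As
$L\to0$ we have $\kappa\sim3/L^2$. This family is the counterexample in
Theorem~\ref{thm:main}(b), so the sample size from which its residual stays
unimodal is asymptotic to $9/L^2$.

The limiting uniform parent can be treated at every sample size. We have
\[
\bS\le\max_{i\le r}|\x^{[i]}-\bM|\le\sum_{i\le r}(\x^{[i]}-\bM)_+
\le r\big(\max_{i\le r}\x^{[i]}-\bM\big),
\]
and likewise for the minimum. Hence
\begin{equation}\label{eq:range}
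\min_{i\le r}\x^{[i]}\le\bM+t\bS\le\max_{i\le r}\x^{[i]}
\qquad\text{for }|t|\le1/r .
\end{equation}
For a uniform parent, $p$ is thus constant near $0$, and $q$ has a strict
local minimum there. Since also $\z_2=\pm1$, the residual is never unimodal.

\subsection{Exponential Power Disturbances}

\begin{cor}\label{cor:power}
Let the parent density be proportional to $e^{-|x|^\beta}$. If $1\le\beta<4$,
then $\z_{N_s}$ is unimodal for all sufficiently large $N_s$. If $\beta\ge4$,
then it fails to be unimodal for all sufficiently large $N_s$.
\end{cor}

The proof is in Appendix~\ref{app:analytic}. Every member of this family is
symmetric and log-concave, with a unique mode and moments of all orders.
These properties therefore do not decide whether the hypothesis of
\eqref{eq:po} holds. Failure of the hypothesis does not imply that the bound
\eqref{eq:po} itself fails.

\section{Conclusion}\label{sec:conclusion}

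Above an absolute sample size $N_0$, the studentized residual is unimodal
throughout $\mathcal L(\kappa)$ when $N_s\ge3\kappa+1$, and not when
$N_s\le3\kappa+1/2$. This carries the bound of \cite{po}, with a fixed risk
allocation, to a nonparametric class of disturbances that is preserved by
linear dynamics. We leave three questions open: whether
Theorem~\ref{thm:main}(a) holds with $N_0=4$, what happens in the case of
equality in \eqref{eq:flat}, and whether a non-Gaussian parent can have a
unimodal residual at $N_s=4$.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The residual does not depend on location or scale, so we let $f=e^{-V}$ be
log-concave with mean $0$ and variance $1$. In this appendix $c$ and $C$ are
positive absolute constants that may change from line to line. All error
terms are uniform in $f$, and $r$ exceeds a sufficiently large absolute constant.

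Standard estimates for such densities \cite[Sec.~5]{lv} give absolute
constants $c_0\in(0,1)$ and $C_0$ with
\begin{equation}\label{eq:lc}
f\le1,\qquad f\ge c_0\text{ on }[-c_0,c_0],\qquad f(x)\le C_0e^{-c_0|x|}.
\end{equation}
Each moment of $\x$ is therefore uniformly bounded. The covariance matrix
$\Xi$ of $(\x,\x^2)$ satisfies $cI\preceq\Xi\preceq CI$, where the lower bound
comes from the second estimate in \eqref{eq:lc}. In particular,
$m_4:=\E[\x^4]\ge1+c$.

Write $\bS^2=1+\boldsymbol\Delta$. Then $\E[\boldsymbol\Delta]=-1/r$,
$\E[\boldsymbol\Delta^2]=(m_4-1)/r+O(r^{-2})$ and
$\E|\boldsymbol\Delta|^3=O(r^{-3/2})$. For $j=1,3$, the second order Taylor
remainder of $(1+\Delta)^{j/2}$ is at most $C|\Delta|^3$ on $[-1,\infty)$. Hence
\begin{equation}\label{eq:ratio}
\E[\bS]=1+O(1/r),\qquad
\frac{\E[\bS^3]}{\E[\bS]}=1+\frac{m_4-3}{2r}+O(r^{-3/2}).
\end{equation}

We need three lemmas. In all of them we assume that $V$ is finite on $\R$.
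Then $f$ is absolutely continuous, $f'=-V'f$ almost everywhere, and
$\int(f')_\pm\le1$. Let $g(m,s)$, $s>0$, be the density of $(\bM,\bS)$, and
put $\delta=r^{-2/5}$.

\begin{lem}\label{lem:split}
We can write $g=g_0+g_1$, with $g_0$ and $g_1$ twice continuously
differentiable, so that:
\begin{enumerate}
\item[(i)] $g_0$ is positive on the open disc of radius $\delta$ about
$(0,1)$ and zero elsewhere. On that disc, $\nabla^2\log g_0\preceq-crI$ and
$g_0\le Cr\,e^{-cr(m^2+(s-1)^2)}$.
\item[(ii)] $|\partial_m^jg_1(m,s)|\le r^{-3}(1+|m|+s)^{-6}$ for $j=0,1,2$.
\end{enumerate}
\end{lem}
\begin{proof}
We use an Edgeworth expansion, after checking that it is uniform in $f$. Let
$\varphi(\omega)=\E[e^{i(\omega_1\x+\omega_2(\x^2-1))}]$, and let
$|\omega|\ge2$. The density $f$ is the integral over levels in $(0,1)$ of
indicators of intervals. If $|\omega_2|\ge|\omega|^{1/2}$, van der Corput's
lemma on each interval gives $|\varphi|\le C|\omega_2|^{-1/2}$. Otherwise
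$|\omega_1|\ge|\omega|/2$, and integration by parts gives
$|\varphi|\le(2+2|\omega_2|)/|\omega_1|$. In both cases
$|\varphi(\omega)|\le C|\omega|^{-1/4}$. By \eqref{eq:lc}, we also have
$|\varphi|\le1-2c_0^2(1-|\varphi_0|)$, where $\varphi_0$ is the same transform
for the uniform law on $[-c_0,c_0]$. So $|\varphi|$ is bounded away from $1$
outside each neighborhood of the origin, uniformly in $f$.

Put $w(m,s)=\sqrt r\,\Xi^{-1/2}(m,\,m^2+s^2-1)^\top$. Then $w(\bM,\bS)$ is a
normalized sum of $r$ independent copies of a centered vector with identity
covariance and uniformly bounded moments. Its Edgeworth approximation of order
$12$ is $F=\phi_2\,(1+Q)$. Here $\phi_2$ is the standard normal density on
$\R^2$ and $Q=\sum_{j=1}^{12}r^{-j/2}P_j$, where $P_j$ is a polynomial of degree
at most $3j$ with uniformly bounded coefficients. The standard expansion of
characteristic functions \cite[Sec.~9]{br} says that, on $|\omega|\le c\sqrt r$,
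the difference between the characteristic function of the sum and the Fourier
transform of $F$ is at most $Cr^{-6}(1+|\omega|)^Ce^{-|\omega|^2/4}$. The same
holds for its derivatives of order at most $6$.

On $|\omega|>c\sqrt r$, these derivatives of the characteristic function are
at most $Cr^6|\varphi(\Xi^{-1/2}\omega/\sqrt r)|^{r-6}$. By the two bounds on
$\varphi$, their integrals against $1+|\omega|^2$ are exponentially small
in $r$. The same is true for the transform of $F$. Fourier inversion now
shows that the sum has a $C^2$ density $\tilde F$, and that
\begin{equation}\label{eq:edge}
|\partial^a(\tilde F-F)(w)|\le Cr^{-6}(1+|w|)^{-6}\qquad\text{for }|a|\le2 .
\end{equation}

We have $g=2rs(\det\Xi)^{-1/2}\tilde F(w)$. Fix a smooth log-concave function
$\chi$ that is positive exactly on the open unit disc and equals $1$ on the
disc of radius $1/2$. Define
\[
g_0(m,s)=2rs(\det\Xi)^{-1/2}F(w(m,s))\,\chi\big((m,s-1)/\delta\big).
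\]
On the support of $g_0$ we have $c\sqrt r\,|(m,s-1)|\le|w|\le Cr^{1/10}$. There
$Q$ and its first two derivatives in $w$ are $O(r^{-1/5})$. In the variables
$(m,s)$, it follows that $\nabla^2(|w|^2/2)\succeq(cr-Cr^{3/5})I$ and
$\nabla^2\log(1+Q)=O(r^{4/5})$. Since $\log s$ and $\log\chi$ are concave, (i)
follows.

For (ii), note that $(1+|m|+s)^2\le C(1+|w|)$, and that each $\partial_m$
costs at most a factor $C\sqrt r(1+|m|)$. The error \eqref{eq:edge} thus
contributes at most $Cr^{-4}(1+|m|+s)^{-9}$. The remaining part of $g_1$
contains $F\,(1-\chi)$. It is supported where $|w|\ge cr^{1/10}$, and the
Gaussian factor gives the same bound.
\end{proof}

By Lemma~\ref{lem:split} and dominated convergence, $p$ is $C^2$, with
\begin{equation}\label{eq:der}
p^{(j)}(t)=\iint s^{j+1}\big((-\partial_m)^jg\big)(m,s)\,f(m+ts)\,dm\,ds,
\qquad j=0,1,2.
\end{equation}
Replacing $g$ by $g_0$ changes each integral by $O(r^{-3})$. Integration by
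parts gives $p'(t)=\E[\bS^2f'(\bM+t\bS)]$.

An additive error is of no use where $p$ is very small. The next lemma
handles that region by using the convexity of $\bM+t\bS$ as a function of the
sample, for $t>0$.

\begin{lem}\label{lem:tail}
There are absolute constants $t_1,\varepsilon>0$ such that every zero of $q'$
satisfies $|t|\le t_1$ and $p(t)\ge\varepsilon$.
\end{lem}
\begin{proof}
By Chebyshev's inequality and \eqref{eq:lc}, $p\ge c_0/4$ on $[-c_0/2,c_0/2]$.
We will choose $t_1\ge1$ and then $\varepsilon<c_0/4$. After reflecting $f$ if
necessary, it suffices to show that $q'(t)<0$ in two cases:
\[
\text{(I) }t\ge t_1;\qquad
\text{(II) }c_0/2\le t\le t_1\text{ and }p(t)\le\varepsilon .
\]
Put $\bD=t\bS$ and $\bY=\bM+\bD$, and let $h$ be the density of $(\bM,\bD)$.
Define
\[
k(y)=\int_0^\infty u^2h(y-u,u)\,du,\qquad J_\pm=\int k\,(f')_\pm,\qquad
K(y)=\E\big[(y-\bM)^2;\ \bY\le y\big].
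\]
Then $-t^2p'(t)=J_--J_+$ and $tp(t)=\E[\bD f(\bY)]$. By \eqref{eq:logq}, we
must prove
\begin{equation}\label{eq:goal}
J_--J_+>\frac{3t^2}{r+1+t^2}\,\E[\bD f(\bY)].
\end{equation}
Let $y_1<y_2$ be the positive points with $f(y_1)=c_0/2$ and $f(y_2)=c_0/4$.
By \eqref{eq:lc} they lie in $[c_0,C]$. Convexity gives $V'\ge c_2$ on
$(y_1,\infty)$, for an absolute constant $c_2>0$.

\emph{Step 1: bounds on $h$.} In polar coordinates,
\[
h(m,u)=\gamma\,u^{r-2}\,\E\Big[\prod_{i=1}^rf(m+u\boldsymbol e_i/t)\Big],
\]
where $\gamma$ depends only on $r$ and $t$, and $\boldsymbol e$ is uniform on
the sphere $\{\sum e_i=0,\ \sum e_i^2=r\}$. We claim that
\begin{align}
h(m,u)&\le\gamma u^{r-2}f(m)^r,\label{eq:hU}\\
h(m,u)&\ge\gamma c^ru^{r-2}&&\text{if }|m|\le c_0/2,\ u\le c_0t/10,\label{eq:hL}\\
h(\tau m,\tau u)&\ge c\,h(m,u)&&\text{if }1-1/r\le\tau\le1.\label{eq:hH}
\end{align}
The first bound is Jensen's inequality. For the second, realize
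$\boldsymbol e$ as a standardized Gaussian sample. With probability at least
$c^r$, the first $\lfloor r/2\rfloor$ Gaussians lie in $[1,2]$ and the others
in $[-2,-1]$. Then $\max|\boldsymbol e_i|\le5$, and \eqref{eq:lc} applies. The
third follows from $f(\tau x)\ge f(x)^\tau f(0)^{1-\tau}\ge c_0^{1/r}f(x)$.

Integrate \eqref{eq:hL} over $[-c_0/2,-c_0/4]\times(0,c_0^2/20]$. This gives an
absolute constant $c_1\in(0,1)$ with
\begin{equation}\label{eq:low}
K(0)\ge\gamma c_1^r,\qquad \E[\bD f(\bY)]\ge\gamma c_1^r .
\end{equation}
Put $d_0=c_1/2$, and fix an absolute constant $L\ge\max\{y_2,24/c_2\}$ with
$LC_0e^{-c_0L}\le d_0$. By \eqref{eq:hU}, the events $\{\bD\le d_0\}$ and
$\{\bD\le L,\ \bM\ge L\}$ contribute at most $\gamma d_0^r$ and
$\gamma Ld_0^{r-1}$ to $\E[\bD f(\bY)]$. Each contribution is at most a quarter
of the total. Outside these events, either $\bD>L$, or $\bD>d_0$ and
$\bY\le2L$. Therefore
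\begin{equation}\label{eq:Df}
\E[\bD f(\bY)]\le\frac2L\int kf+\frac2{d_0}\int_{-\infty}^{2L}kf .
\end{equation}

\emph{Step 2: growth of $K$.} The sample standard deviation is a seminorm of
the sample. So $\{\bY\le y\}$ is a convex set jointly in the sample and $y$,
and $y-\bM$ is a nonnegative linear function on it. By Pr\'ekopa's theorem,
$K$ is log-concave. It is also positive and increasing, and almost everywhere
\begin{equation}\label{eq:Kprime}
K'(y)=k(y)+2\E[y-\bM;\ \bY\le y]\ge k(y).
\end{equation}
Let $y^*=3L$ in case (I) and $y^*=y_2$ in case (II). We claim that, with
$\Lambda=c\sqrt r$,
\begin{equation}\label{eq:growth}
K'\ge\Lambda K\ \text{ on }(-\infty,y^*],\qquad
k\ge\Lambda K/2\ \text{ on }[0,y^*].
\end{equation}
By log-concavity, the first inequality follows if we find a chord of $\log K$
to the right of $y^*$ with slope at least $\Lambda$.

Consider case (I). By \eqref{eq:hU} and \eqref{eq:lc},
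\[
K(3L)\le\gamma\int(3L-m)_+^{r+1}f(m)^r\,dm\le\gamma C_1^{r+1}
\]
for an absolute constant $C_1$. For $1\le y\le c_0t/5$, integrating
\eqref{eq:hL} over $[-c_0/2,0]\times(0,y/2]$ gives
$K(y)\ge\gamma(c_3y)^{r+1}$, with $c_3$ absolute. Choose an absolute constant
$y_3>\max\{1,3L,2C_1/c_3\}$, and set $t_1=5y_3/c_0$. Then
$K(y_3)\ge2^{r+1}K(3L)$, which provides the chord.

Consider case (II), and let $\eta\in(0,1/4)$. By Chebyshev's inequality, there
is $C_\eta$ such that the event
$\mathcal E=\{|\bY-t|\le C_\eta/\sqrt r,\ \bS\ge1/2\}$ has probability at least
$1-\eta$. On $\mathcal E$ we have $\bY\ge0$, so
$p(t)\ge(c_0/8)\P(\mathcal E,\ \bY\le y_2)$. Set $\varepsilon=c_0\eta/8$. Then
$\P(\bY\le y_2)\le2\eta$, so some $y'\ge y_2$ has $\P(\bY\le y')=2\eta$.
Necessarily $|y'-t|\le C_\eta/\sqrt r$. The Cauchy--Schwarz inequality gives
$K(y')\le C\sqrt\eta$, whereas
$K(t+C_\eta/\sqrt r)\ge\E[\bD^2;\mathcal E]\ge c$. Here $c$ and $C$ do not
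depend on $\eta$. For a small absolute $\eta$, the function $K$ thus doubles
within distance $2C_\eta/\sqrt r$ of $y'$. This provides the chord.

For the second inequality in \eqref{eq:growth}, let $y\ge0$. If $\bY\le y$ and
$y-\bM\le d_0$, then $\bD\le d_0$. By \eqref{eq:hU} and \eqref{eq:low},
\[
\E[y-\bM;\ \bY\le y]\le K(y)/d_0+\gamma d_0^r\le CK(y).
\]
Now \eqref{eq:Kprime} gives $k\ge(\Lambda-C)K\ge\Lambda K/2$ on $[0,y^*]$.

\emph{Step 3: $J_+\le J_-/2$.} Integrating $k|f'|$ over $[y_1,y_2]$, and over
$[y_1,\infty)$, we get
\begin{equation}\label{eq:Jm}
J_-\ge c\Lambda K(y_1),\qquad J_-\ge c_2\int_{y_1}^\infty kf .
\end{equation}
Convexity of $V$ and \eqref{eq:lc} give $f'\le C$ on $[-c_0/2,\infty)$, and
$f'\le0$ beyond $y_1$. By \eqref{eq:Kprime}, this half-line contributes at most
$CK(y_1)$ to $J_+$. For $y\le-c_0/2$, \eqref{eq:hH} gives $k(\tau y)\ge ck(y)$.
Integrating over $\tau\in[1-1/r,1]$ and using \eqref{eq:growth},
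\[
k(y)\le CrK(-c_0/4)\le Cre^{-c\Lambda}K(y_1)\le K(y_1).
\]
Since $\int(f')_+\le1$, we conclude that $J_+\le CK(y_1)\le J_-/2$.

\emph{Step 4: conclusion.} By \eqref{eq:Jm},
$\int kf\le K(y_1)+J_-/c_2\le(1/c_2+o(1))J_-$. In case (II), \eqref{eq:Df}
shows that the right side of \eqref{eq:goal} is at most $Ct_1^2J_-/r$, so
\eqref{eq:goal} holds.

In case (I), we have $f(3L)\le e^{-c_2L}f(2L)\le f(2L)/2$, and hence
$f(2L)\le2\int_{2L}^{3L}|f'|$. Using $k\le K'$, integration by parts, and
\eqref{eq:growth},
\[
\int_{-\infty}^{2L}kf\le K(y_1)+K(2L)f(2L)+\int_{y_1}^{2L}K|f'|
\le K(y_1)+2\int_{y_1}^{3L}K|f'|\le\frac{CJ_-}\Lambda .
\]
By \eqref{eq:Df} and $L\ge24/c_2$, we get $\E[\bD f(\bY)]\le(1/12+o(1))J_-$.
The right side of \eqref{eq:goal} is then at most $(1/4+o(1))J_-$, and
\eqref{eq:goal} holds again.
\end{proof}

Call $t$ \emph{bad} if $q'(t)=0$ and $q''(t)\ge0$. If no point is bad, then
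every critical point of $q$ is a strict local maximum. There is then at most
one critical point, and $\z_{N_s}$ is unimodal by Lemma~\ref{lem:change}.

The last lemma shows that $V$ is very flat near a bad point. The covariance
inequalities in its proof are a one-dimensional form of the Brascamp--Lieb
refinement of Pr\'ekopa's theorem \cite{bl,sw}.

\begin{lem}\label{lem:bad}
If $t$ is bad, then $|t|\le t_1$ and there is a probability measure $\nu$ with
the following properties. It is supported within distance $C\delta$ of $t$,
and its total variation distance from the law of $\bM+t\bS$ is at most
$C\delta$. Moreover,
\begin{equation}\label{eq:bad1}
\int|V'|\,d\nu\le\frac Cr,\qquad
\int V'\,d\nu=\frac{3t}r+O\Big(\frac\delta r\Big).
\end{equation}
Finally, if $v\ge0$ is continuous on $[-t_1-1,t_1+1]$ and $V''\ge v$ there in
the sense of distributions, then
\begin{equation}\label{eq:bad2}
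\int v\,d\nu\le\Big(1+\frac{C\|v\|_\infty}r\Big)\Big(\frac3r-\frac c{r^2}\Big).
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tail}, $|t|\le t_1$ and $\varepsilon\le p(t)\le1$. Below,
$p$ and its derivatives are evaluated at $t$. Put
$k_j(y)=\int s^jg_0(y-ts,s)\,ds$ for $0\le j\le3$. By Lemma~\ref{lem:split}(i),
these are $C^2$ functions supported within $C\delta$ of $t$, with
$k_j=(1+O(\delta))k_3$ and $k_3\le C\sqrt r$. For $b=cr$ with $c$ small, the
function $s^3g_0(m,s)e^{b(m+ts)^2/2}$ is log-concave. By Pr\'ekopa's theorem,
$k_3=e^{-H}$ with $H''\ge b$ on the interval where $k_3>0$. From \eqref{eq:der},
\begin{equation}\label{eq:three}
p=\int k_1f+O(r^{-3}),\quad p'=\int k_2f'+O(r^{-3}),\quad
p''=-\int k_3'f'+O(r^{-3}).
\end{equation}
Let $Z=\int k_3f$ and $\rho=Z/p=1+O(\delta)$. Let $\nu$ have density $k_3f/Z$,
which is bounded by $R=C\sqrt r$. With expectations under $\nu$, define
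\[
\mu=\E_\nu[V'],\qquad\theta=\Cov(y,V'),\qquad\Gamma=\Cov(H',V').
\]

\emph{Covariance inequalities.} Integration by parts gives
$\E_\nu[(H'+V')u]=\E_\nu[u']$ for Lipschitz $u$. In particular
$\E_\nu[H']=-\mu$ and $\Cov(H'+V',y)=1$. Two nondecreasing functions have
nonnegative covariance, so
\begin{equation}\label{eq:theta}
0\le\theta\le1,\qquad b\theta\le\Gamma .
\end{equation}
Take $u'=v$. Both $V'-u$ and $\|v\|_\infty y-u$ are nondecreasing, and therefore
\begin{equation}\label{eq:v}
\E_\nu[v]=\Cov(H',u)+\Cov(V',u)\le\Gamma+\|v\|_\infty\theta
\le(1+\|v\|_\infty/b)\,\Gamma .
\end{equation}
We also have
\begin{equation}\label{eq:L1}
\E_\nu|V'-\mu|\le4R\theta .
\end{equation}
To see this, consider the indicator of a right half-line of $\nu$-measure $a$.
Its mean absolute deviation is $2a(1-a)$. Its covariance with $y$ is $a(1-a)$
times the difference between the conditional means of $y$ on the two sides.
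The density bound makes that difference at least $a/(2R)+(1-a)/(2R)=1/(2R)$.
So \eqref{eq:L1} holds for such indicators. On the support of $\nu$, the
function $V'$ is a constant plus a positive mixture of them, and
\eqref{eq:L1} follows from the triangle inequality.

\emph{A first bound on $\Gamma$.} By \eqref{eq:logq} and \eqref{eq:three},
\begin{equation}\label{eq:first}
\frac{3t}{r+1+t^2}=-\frac{p'}p=\mu+O(\delta\,\E_\nu|V'|)+O(r^{-3}).
\end{equation}
With \eqref{eq:L1}, this gives $|\mu|\le C/r+C\delta\sqrt r\,\theta$. By
\eqref{eq:theta}, it follows that $\mu^2\le C/r^2+C\delta^2\Gamma$. Next,
$\int k_3'f'=Z\,\E_\nu[H'V']=Z(\Gamma-\mu^2)$. As $t$ is bad, \eqref{eq:logq}
and \eqref{eq:three} give
\begin{equation}\label{eq:second}
\frac3{r+1}\ge-(\log p)''=\rho(\Gamma-\mu^2)+\Big(\frac{p'}p\Big)^2+O(r^{-3}).
\end{equation}
Hence $\Gamma\le C/r$. In turn, $\theta\le C/r^2$, $|\mu|\le C/r$ and
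$\E_\nu|V'|\le C/r$. Now \eqref{eq:first} yields \eqref{eq:bad1}, and also
$\rho\mu^2-(p'/p)^2=O(\delta/r^2)$. So \eqref{eq:second} becomes
\begin{equation}\label{eq:rhoG}
\rho\,\Gamma\le\frac3{r+1}+O(\delta/r^2).
\end{equation}

\emph{The second order term.} Let $y_0$ be the mode of $k_3$. Since $H''\ge b$,
the integral of $k_3$ beyond a point $y$, on the side away from $y_0$, is at
most $\sqrt{\pi/(2b)}\,k_3(y)$. By Fubini's theorem,
\[
\int k_3\,|f-f(y_0)|\le\sqrt{\frac\pi{2b}}\int k_3|f'|\le Cr^{-3/2}.
\]
Since $\int k_j=\E[\bS^j]+O(r^{-3})$, we obtain
\[
Z=f(y_0)\E[\bS^3]+O(r^{-3/2}),\qquad p=f(y_0)\E[\bS]+O(r^{-3/2}).
\]
In particular $f(y_0)\ge c$. The density of $\nu$ is thus within $O(\delta)$ of
$k_0$ in $L^1$, which proves the total variation bound. By \eqref{eq:ratio},
$\rho=1+(m_4-3)/(2r)+O(r^{-3/2})$. Substituting in \eqref{eq:rhoG},
\[
\Gamma\le\frac3r-\frac{3(m_4-1)}{2r^2}+O(\delta/r^2)\le\frac3r-\frac c{r^2}.
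\]
Together with \eqref{eq:v}, this proves \eqref{eq:bad2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have $V''\ge1/\kappa\ge3/r$. Suppose first that $V$ is finite. At a bad
point, \eqref{eq:bad2} with $v\equiv3/r$ would give
$3/r\le(1+Cr^{-2})(3/r-cr^{-2})$, which is false for large $r$. So no point is
bad, and $\z_{N_s}$ is unimodal.

In general, let $\boldsymbol n$ be an independent standard Gaussian. The pair
$(\x,\boldsymbol n)$ is in $\mathcal L(\kappa)$. By Lemma~\ref{lem:linear}, so is
$\sqrt{1-\eta}\,\x+\sqrt\eta\,\boldsymbol n$ for $0<\eta<1$, and this parent has
a positive density. Its residual is unimodal and converges in law to $\z_{N_s}$
as $\eta\to0$. Hence $\z_{N_s}$ is unimodal.

(b) Here $1/\kappa\le3/(r+1/2)$, so $\kappa>1$. Let $f$ be proportional to
$e^{-x^2/(2\kappa)}$ on $[-L,L]$ and zero elsewhere, with $L$ chosen so that the
variance is $1$. This parent is in $\mathcal L(\kappa)$. We have
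$f\ge c_0e^{-1/2}$ for $|x|\le\min\{L,\sqrt\kappa\}$, so $L\le C$. Thus $f$ is
$1+O(1/r)$ times a uniform density, and $m_4=9/5+O(1/r)$.

By \eqref{eq:range}, the truncation does not affect $f(\bM+t\bS)$ for $|t|\le1/r$.
We may therefore differentiate under the expectation in \eqref{eq:pq}, and get
\[
-p''(0)=\frac1\kappa\E\big[\bS^3(1-\bM^2/\kappa)f(\bM)\big]
\le\frac{f(0)}\kappa\E[\bS^3],\qquad
p(0)=f(0)\big(\E[\bS]+O(r^{-2})\big).
\]
By \eqref{eq:ratio},
\[
-\frac{p''(0)}{p(0)}\le\frac3{r+1/2}\Big(1-\frac3{5r}+O(r^{-3/2})\Big)
=\frac3r\Big(1-\frac{11}{10r}+O(r^{-3/2})\Big)<\frac3{r+1}.
\]
As $p$ is even, \eqref{eq:logq} gives $q'(0)=0$ and $q''(0)>0$. The density of
$\z_{N_s}$ has a strict local minimum at $0$, so the law is not unimodal.
\end{proof}

\section{Proofs of Theorem \ref{thm:analytic} and Corollary \ref{cor:power}}
\label{app:analytic}

We keep the parent standardized. It is now fixed, and limits are taken as
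$r\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
By analyticity and convexity, $x_0$ is the only zero of $V'$, and it has finite
order. Suppose that bad points $t_r$ exist for infinitely many $r$, and let
$\nu_r$ be the measures from Lemma~\ref{lem:bad}. The first bound in
\eqref{eq:bad1} forces $t_r\to x_0$. Taking $v=V''$ in \eqref{eq:bad2}, and using
\eqref{eq:bad1} again, we have along this sequence
\[
\limsup r\int V''\,d\nu_r\le3,\qquad r\int V'\,d\nu_r\to3x_0 .
\]
The first relation gives $V''(x_0)=0$. Since $|V'(y)|=o(V''(y))$ as $y\to x_0$,
the two relations together give $x_0=0$, which is the mean. Convexity then gives
$V'''(0)=0$, so $V''(y)=\tfrac12V^{(4)}(0)y^2+o(y^2)$.

As $t_r\to0$, the central limit theorem and the total variation bound show that
$\sqrt r(y-t_r)$ converges in law under $\nu_r$ to a standard Gaussian. The
variance is lower semicontinuous under weak convergence, so
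$\liminf r\int y^2\,d\nu_r\ge1$. Therefore $V^{(4)}(0)/2\le3$, and
\eqref{eq:flat} holds. This proves the first assertion.

For the second assertion we use only that
\begin{equation}\label{eq:cubic}
V'(y)=ay^3+o(|y|^3)\quad\text{as }y\to0,\qquad\text{with }0\le a<1 .
\end{equation}
Here $a=V^{(4)}(0)/6$. Fix $\tau$ and let $t=\tau/\sqrt r$. By \eqref{eq:der},
\[
-p'(t)=\iint s^2g_0(m,s)\,(V'f)(m+ts)\,dm\,ds+O(r^{-3}).
\]
Under the weight $g_0$, the variable $\sqrt r(m+ts)$ converges in law to
$\mathcal N(\tau,1)$. Its moments are bounded by Lemma~\ref{lem:split}(i), so its
third moment tends to $\tau^3+3\tau$. Also $p(t)\to f(0)$. By \eqref{eq:logq},
\[
r^{3/2}(\log q)'(\tau/\sqrt r)\to3\tau-a(\tau^3+3\tau).
\]
For small $\tau\ne0$, the limit has the sign of $\tau$. For all large $r$, then,
$q'$ is negative at a point left of $0$ and positive at a point right of $0$.
This is impossible for a unimodal law.
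\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
After standardization, $V(y)=a_\beta|y|^\beta$ plus a constant. Let $\beta<4$,
and suppose that bad points $t_r$ exist for infinitely many $r$. As above,
$t_r\to0$ and $\sqrt r(y-t_r)$ is asymptotically standard Gaussian under $\nu_r$.
Hence $\nu_r(|y|\ge c/\sqrt r)\ge1/2$ for some $c>0$ and all large $r$ in the
sequence. If $1\le\beta<3$, then $\int|V'|\,d\nu_r$ is at least of order
$r^{-(\beta-1)/2}$, contradicting \eqref{eq:bad1}. If $3\le\beta<4$, then
$\int V''\,d\nu_r$ is at least of order $r^{-(\beta-2)/2}$, contradicting
\eqref{eq:bad2}.

If $\beta>4$, then \eqref{eq:cubic} holds with $a=0$. If $\beta=4$, then
$V'(y)=ay^3$, and the identity $\E[\x V'(\x)]=1$ gives $a=1/m_4<1$. In both cases
the last part of the preceding proof applies.
\end{proof}

\end{document}
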